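# Exact randomized trials for stochastic interventional (in)direct effects: the optimal cost in smooth models

Claude

*Autonomous unpublished manuscript*

## Abstract

Stochastic interventional direct and indirect effects are contrasts between the arms of a conceivable randomized trial. The randomization probabilities of that trial, however, depend on the unknown distribution of the exposure and mediator. We ask whether the trial can still be run exactly by sampling auxiliary participants, called donors, and at what cost.

We solve this problem for compact, convex, finite-dimensional parameter sets, assuming smooth bounded log-densities and a parameter that the donors identify with nonsingular information. This covers saturated models for categorical variables under a known positivity bound. The least expected cost of $n$ independent assignments from the true intervention law is $n\lambda(\theta)+o(n)$, where $\lambda(\theta)$ is the value of a linear program comparing Kullback–Leibler divergences. One sequence of protocols attains this cost at every interior parameter value and is exact for every $n$.

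The result is a general theorem on converting one statistical experiment into another. It also gives the optimal rate for turning a stream of $p$-coins into $f(p)$-coins, for smooth $f$ and $p$ interior to a known compact subinterval of $(0,1)$. This answers a question of Nacu and Peres. Finally, for exponential tilts of a bounded continuous exposure with positive density, a simple model-free design is within one donor per three participants of optimal.

## 1. Introduction

A principal argument for interventional mediation effects is that an experiment could check them. Natural effects combine counterfactuals from incompatible worlds. Interventional effects instead set the mediator to a random draw from a population distribution (VanderWeele et al., 2014; Vansteelandt and Daniel, 2017). Hejazi et al. (2020) combined this device with stochastic interventions on the exposure (Kennedy, 2019; Díaz and Hejazi, 2020). Their effects accommodate continuous exposures and intermediate confounders, and they stress that trials randomizing both exposure and mediator can test the resulting conclusions.

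Even an investigator who can set both variables faces an obstacle, because the probabilities with which to randomize are unknown. Estimating them from $N$ pilot participants produces a different trial. Its $n$ participants share the estimation error, which typically adds a term of order $1/N$ to the variance of an arm mean. The usual analysis is then only approximately valid, and only when $N$ is much larger than $n$.

Moreno-Betancur and Carlin (2018) describe the target trials behind interventional effects. Imai et al. (2013) and Aklin et al. (2026) study what combinations of mediation experiments identify. Passing one subject's value to another is the idea of the yoked control design (see Church, 1964). These works do not determine the cost of reproducing a target trial whose assignment law is unknown.

A related literature concerns Bernoulli factories, which turn coins of unknown bias $p$ into one coin of bias $f(p)$ (Keane and O'Brien, 1994; Nacu and Peres, 2005; Morina et al., 2022). Costs are known up to constants, or in limiting regimes, for particular families of functions (Huber, 2016; Mendo, 2019). Nacu and Peres asked whether a stream of output coins can be produced at rates approaching the ratio of entropies.

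The same problem belongs to the comparison of experiments (Blackwell, 1953; Greenshtein, 1996). Approximate conversion of large samples is governed locally by Fisher information (Le Cam, 1986). With two parameter values, exact conversion at fixed sample sizes is governed by Rényi divergences (Mu et al., 2021), and the cost of sequential Brownian sampling by Kullback–Leibler divergences (Morris and Strack, 2019). We know of no earlier determination of the exact sequential rate for general smooth families.

In the present work, we determine that rate and the optimal allocation among several kinds of donor. The lower bound is a standard change of measure. The main contribution is a protocol that attains it with zero error and without knowledge of the parameter. We first construct an approximation that lies *below* the target distribution at every outcome and every parameter value. We then sample the missing mass exactly, at negligible expected cost.

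## 2. Mediation analysis through donor-based trials

Let $W$ denote baseline covariates, $A$ an exposure, $L$ an intermediate confounder, $Z$ a mediator and $Y$ an outcome. Write $Y_{a,z}$ for the outcome when exposure and mediator are set to $(a,z)$ and $L$ responds naturally. We assume that both variables can be set and that $W$ takes finitely many values. We work within one stratum and suppress $W$. Population effects are averages over strata.

### 2.1 Stochastic interventional effects as trial arms

Let $g(a)$ be the exposure density and $g_\delta(a)$ its post-intervention version. An example is the exponential tilt $g_\delta(a)\propto e^{\delta a}g(a)$. Let $r(z\mid a)$ be the density of the mediator when the exposure is set to $a$. As in Hejazi et al. (2020), we take this to be the density of $Z$ given $A=a$. Write $r(z)$ for the marginal density.

Consider three assignment laws for $(a,z)$:

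$$
Q^0:\ g(a)\,r(z\mid a),\qquad Q^1:\ g_\delta(a)\,r(z\mid a),\qquad Q^2:\ g_\delta(a)\,r(z).
$$

With $\mu_j=\int \mathsf E(Y_{a,z})\,dQ^j(a,z)$, the stochastic interventional direct effect is $\mu_0-\mu_2$ and the indirect effect is $\mu_2-\mu_1$.

### 2.2 Exact protocols

The investigator may recruit independent *donors* of types $s=1,\dots,S$. A donor of type $s$ costs $\kappa_s>0$ and yields an observation with law $P_{s,\theta}$, where $\theta\in\Theta$ is unknown. For example, an observational donor reveals $(A,Z)$, and an experimental donor receives a chosen exposure and reveals the mediator. Let $Q_\theta$ be the desired assignment law.

A *protocol* recruits donors one at a time, choosing their types adaptively and using auxiliary randomization. It then stops and returns $n$ assignments. It is *exact* if, for every $\theta\in\Theta$, it stops almost surely and its output has law $Q_\theta^{\otimes n}$. If it uses $N_s$ donors of type $s$, its cost is

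$$
\mathcal C_n(\theta)=\sum_s\kappa_s\,\mathsf E_\theta N_s .
$$

Take $Q=Q^0\otimes Q^1\otimes Q^2$ and give the assignments to $3n$ new participants. Their outcomes are then independent, and those in arm $j$ are identically distributed with mean $\mu_j$. Every finite-sample procedure valid for the target trial applies unchanged. No model for $Y$ is needed, and $L$ need not be measured.

### 2.3 Assumptions

Let $\Theta\subset\mathbb R^d$ be compact and convex, with nonempty interior $\Theta^\circ$. Let $\mathcal U$ be an open neighborhood of $\Theta$. Write $I_s$ and $I_Q$ for the Fisher information matrices of $P_{s,\theta}$ and $Q_\theta$.

**A1 (Smoothness).** Each of $P_{1,\theta},\dots,P_{S,\theta},Q_\theta$ has a density with respect to a fixed probability measure. Each log-density, and each of its $\theta$-derivatives of any order, is bounded uniformly over the sample space and $\theta\in\mathcal U$.

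**A2 (Identification).** The map $\theta\mapsto(P_{s,\theta})_s$ is injective on $\mathcal U$, and $\sum_sI_s(\theta)$ is nonsingular there.

For tilted interventions, these assumptions hold in the saturated model for categorical $(A,Z)$ with a known positive lower bound on the cell probabilities. They also hold for bounded continuous variables that follow a minimal exponential family with bounded statistics and a product base measure.

## 3. Optimality theory for exact trials

Let $D$ denote Kullback–Leibler divergence, and put $D_s(\theta,\theta')=D(P_{s,\theta}\|P_{s,\theta'})$ and $D_Q(\theta,\theta')=D(Q_\theta\|Q_{\theta'})$. Define

$$
\lambda(\theta)=\min\Big\{\sum_s\kappa_sc_s:\ c\ge0,\ \ \sum_sc_sD_s(\theta,\theta')\ge D_Q(\theta,\theta')\ \text{ for all }\theta'\in\Theta\Big\}.\tag{1}
$$

Here $c_s$ is the number of type-$s$ donors per assignment. Programs of this form arise in sequential testing and adaptive control (Chernoff, 1959; Graves and Lai, 1997). All proofs appear in the Supplementary Materials.

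**Theorem 1 (Lower bound).** *Under A1 and A2, every exact protocol satisfies $\mathcal C_n(\theta)\ge n\lambda(\theta)$ for all $n$ and all $\theta\in\Theta$.*

**Theorem 2 (Attainment).** *Under A1 and A2, there are exact protocols, one for each $n$, such that*

$$
\sup_{\theta\in\Theta^\circ}\big|\,\mathcal C_n(\theta)/n-\lambda(\theta)\,\big|\longrightarrow0 .
$$

Thus one design is asymptotically best at all interior parameter values simultaneously. Letting $\theta'\to\theta$ in (1) gives the local condition $\sum_sc_sI_s\succeq I_Q$. Distant values of $\theta'$ can demand more, because an exact protocol must also reproduce exponentially rare events.

A random number of donors is essential. With categorical donors, a bounded number can produce only probabilities that are polynomial in the cell probabilities, and a nontrivial tilt is not polynomial.

Neither theorem uses the causal meaning of $Q_\theta$. With one donor type they give a criterion for comparing experiments.

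**Corollary 1 (Exact conversion of experiments).** *Assume A1 and A2, with $S=1$ and $\kappa_1=1$. Then*

$$
\lambda(\theta)=\sup_{\theta'\in\Theta\setminus\{\theta\}}\frac{D(Q_\theta\|Q_{\theta'})}{D(P_\theta\|P_{\theta'})}.
$$

*Exact protocols using at most $n+o(n)$ expected donors at every interior $\theta$ exist if and only if $D(Q_\theta\|Q_{\theta'})\le D(P_\theta\|P_{\theta'})$ for all $\theta,\theta'\in\Theta$.*

For coins we can also remove the auxiliary randomization. Let $H$ denote binary entropy.

**Corollary 2 (Streams of coins).** *Let $J\subset(0,1)$ be a nondegenerate compact interval, and let $f$ be a $C^\infty$ map from a neighborhood of $J$ into $(0,1)$. Consider deterministic algorithms that, for every $p\in J$, turn i.i.d. Bernoulli$(p)$ inputs into an infinite i.i.d. Bernoulli$(f(p))$ sequence. Let $K_t$ count the outputs after $t$ inputs. With $\lambda$ as in Corollary 1, every such algorithm satisfies*

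$$
\limsup_{t\to\infty}\frac{\mathsf E_pK_t}{t}\le\min\Big\{\frac{H(p)}{H(f(p))},\ \frac1{\lambda(p)}\Big\}.
$$

*For every $\eta>0$, some algorithm has a limiting rate within $\eta$ of this bound at all interior points of $J$.*

For $f(p)=p^2$ and an interior point $p=1/2$, the local condition gives $\lambda\ge4/3$. The rate is therefore at most $0.75$, whereas the entropy ratio is about $1.23$. The question of Nacu and Peres has a negative answer, and Corollary 2 gives the correct rate.

## 4. An efficient protocol

In this section all sample spaces are finite. The general case is reduced to this one in Section S6.

Let $p(\theta)$ stack the donor probability vectors $p_s(\theta)$, and let $q(\theta)$ be the target probability vector. It suffices to generate the frequency vector $y$ of the $n$ assignments and then order them at random. Let $\mathcal Y$ be the set of frequency vectors and $\Pi_\theta(y)$ their multinomial probabilities. Fix $\rho_0>0$ such that the closed $\rho_0$-neighborhood $\Theta^+$ of $\Theta$ lies in $\mathcal U$.

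**Lemma 1 (Stable allocations).** *For every $\eta>0$ there are $\rho\in(0,\rho_0)$ and $b>0$ with the following property. Let $c^0$ solve (1) at any $\theta_0\in\Theta^\circ$, and put $c_s=c_s^0+\eta$. If $|\theta-\theta_0|\le\rho$ and $\operatorname{dist}(\theta',\Theta)\le\rho$, then*

$$
\sum_sc_sD_s(\theta,\theta')-D_Q(\theta,\theta')\ge b|\theta-\theta'|^2,\qquad \sum_sc_sI_s(\theta)-I_Q(\theta)\succeq b\,\mathrm{Id}.
$$

Fix $\eta$, and let $\Theta'$ be the closed $\rho/8$-neighborhood of $\Theta$. Choose finitely many $\theta_i\in\Theta^\circ$ so that each point of $\Theta'$ is within $\rho/4$ of one of them. Set

$$
\tau=1/100,\qquad \varepsilon=n^{-1/4},\qquad \ell=n^{1/2+2\tau},\qquad \beta=\exp(-n^{\tau/4}).
$$

The remaining statements of this section hold for all sufficiently large $n$.

### 4.1 A dominated approximation

**Step 1.** Recruit $\lceil\sqrt n\rceil$ donors of each type and compute the maximum likelihood estimate over $\Theta^+$. Select the nearest $\theta_i$, and let $c$ be its allocation from Lemma 1.

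**Step 2.** Recruit a main batch of $\lceil nc_s\rceil$ new donors of each type $s$, with frequency vectors $x=(x_s)$. Let $\hat\theta$ minimize $\sum_sc_sD(x_s\|p_s(\cdot))$ over $\Theta^+$.

**Step 3.** Check that $|\hat\theta-\theta_i|\le\rho$ and $\sqrt n\,|x-p(\hat\theta)|\le n^\tau$. If both hold, draw $y$ from $\{y\in\mathcal Y:\sqrt n\,|y-q(\hat\theta)|\le n^\tau\}$, with probability proportional to the normal density of mean $q(\hat\theta)$ and covariance $V(\hat\theta)/n$. Return this $y$ with probability $1-2\varepsilon$. In all other cases, go to Step 4.

Normal densities omit the last coordinate of each probability vector. The covariance is

$$
V=\Sigma-\dot q\,I_c^{-1}\dot q^{\top},\qquad I_c=\sum_sc_sI_s,
$$

where $\Sigma$ is the multinomial covariance of $q$ and $\dot q$ is its Jacobian. Since $I_Q=\dot q^\top\Sigma^{-1}\dot q$, Lemma 1 and a Schur complement show that $V(\hat\theta)$ is uniformly positive definite. The estimation error supplies part of the variability that the assignments should have, and Step 3 adds the rest.

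Let $R_\theta(y)$ be the unconditional probability that Step 3 returns $y$.

**Lemma 2 (Domination).** *For all $\theta\in\Theta'$ and $y\in\mathcal Y$:*

1. *$R_\theta(y)\le(1-\varepsilon)\Pi_\theta(y)$;*
2. *$R_\theta(y)\ge(1-3\varepsilon)\Pi_\theta(y)$ whenever $\sqrt n\,|y-q(\theta)|\le n^{\tau/4}$;*
3. *$|\partial_\theta^\alpha R_\theta(y)|\le C_\alpha\ell^{|\alpha|}\Pi_\theta(y)$ for each multi-index $\alpha$, with $C_\alpha$ free of $n,\theta,y$.*

### 4.2 Exact correction

It remains to sample from the normalized residual $\Pi_\theta-R_\theta$. Ordinary rejection sampling from $\Pi_\theta$ would require one full proposal on average, however small the residual. That would spoil the constant. Instead, define

$$
f_y(\theta)=\frac{(1-\varepsilon/2)\Pi_\theta(y)-R_\theta(y)}{\Pi_\theta(y)+\beta},
$$

so that

$$
\Pi_\theta(y)-R_\theta(y)=\{\varepsilon/2+f_y(\theta)\}\,\Pi_\theta(y)+\beta f_y(\theta).\tag{2}
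$$

**Lemma 3 (Cost of the correction).** *We have $0<f_y\le3\varepsilon$ on $\Theta'$. The following can be generated exactly from donors, with expected costs bounded uniformly in $\theta\in\Theta$ and $y$:*

1. *a draw from $\Pi_\theta$, at cost $O(n)$;*
2. *a coin of probability $\{\varepsilon/2+f_y(\theta)\}/(4\varepsilon)$, at cost $O(\varepsilon^{-1/2}n^{1.05})$;*
3. *a coin of probability $f_y(\theta)$, at cost polynomial in $n$.*

**Step 4.** Repeat the following round with new donors until a value is returned.

- With probability $1/2$, draw $y\sim\Pi_\theta$ and return it if the coin in part 2 succeeds.
- With probability $\beta|\mathcal Y|/(8\varepsilon)$, draw $y$ uniformly from $\mathcal Y$ and return it if the coin in part 3 succeeds.
- With the remaining probability, do nothing.

By (2), a round returns $y$ with probability $\{\Pi_\theta(y)-R_\theta(y)\}/(8\varepsilon)$. Step 4 is entered with probability $\sum_y\{\Pi_\theta(y)-R_\theta(y)\}$. The final output therefore has law exactly $\Pi_\theta$, and the unconditional expected number of rounds is $8\varepsilon$.

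Since $|\mathcal Y|$ is polynomial in $n$ and $\beta$ decays faster than any power, the expected cost of Step 4 is

$$
O(\varepsilon^{1/2}n^{1.05})=O(n^{0.925}).\tag{3}
$$

## 5. Application to tilted and incremental interventions

We first solve (1) for the arm $Q^1$, in which both the exposure and the mediator distributions are shifted.

**Corollary 3 (Categorical variables).** *Let $g$ range over a set $\mathcal G$, and let each $r(\cdot\mid a)$ range freely over a set $\mathcal R_a$. Suppose these are compact convex subsets of open simplices, with nonempty interiors. Suppose $g\mapsto g_\delta$ is smooth near $\mathcal G$, with fixed support. If observational donors and experimental donors at every level have unit cost, the optimal asymptotic cost per assignment from $Q^1$ at interior parameters is*

$$
\lambda=\sum_a\max\{g_\delta(a),\ \lambda_A\,g(a)\},\qquad \lambda_A=\sup_{g'\in\mathcal G\setminus\{g\}}\frac{D(g_\delta\|g'_\delta)}{D(g\|g')}.
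$$

*For a binary exposure whose odds are multiplied by $e^\delta>1$, the supremum is attained at the smallest propensity score in $\mathcal G$.*

For example, let the odds multiplier be $10$, the true propensity score $0.5$, and its known lower bound $0.2$. Then $\lambda_A\approx0.52$, although the local condition alone asks for only $0.33$. The optimal cost is about $1.17$ donors per assignment, compared with $1.82$ for rejection sampling of observational donors.

Without a model, little can be saved when the exposure is continuous. Let $A$ lie in a compact interval, let $t(a)=e^{\delta a}$, and call an observational donor *accepted* with probability $t(A)/\max t$. The *yoked design* proceeds as follows.

- For $Q^0$, copy the pair of one donor.
- For $Q^1$, copy the pair of an accepted donor.
- For $Q^2$, combine the exposure of another accepted donor with the mediator of a further donor.

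**Proposition 1 (Nonparametric model).** *Let $\Lambda=\max t/\int tg$, and let the mediator be arbitrary. The yoked design is exact for every law of $(A,Z)$ and uses $(2+2\Lambda)n$ expected donors for the three-arm trial. If $g$ is a positive Lebesgue density on the interval, every protocol that is exact for all laws uses at least $(1+2\Lambda)n$ expected observational donors, even when experimental donors are free.*

## 6. Discussion

Under A1 and A2, the trial that defines stochastic interventional effects can be run exactly, and its least asymptotic cost is given by (1). The same holds for any other assignment law satisfying these assumptions.

Exactness preserves every analysis of the target trial. It need not minimize the variance for one prespecified contrast, and it does not settle whether interventional effects measure mediation in individuals (Miles, 2023). It holds only within the model, which in the saturated categorical case means that the positivity bound must be correct. The protocol of Section 4 establishes the optimal constant, but it is not tuned for practical sample sizes.

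We have not treated continuous baseline covariates or unbounded log-densities, such as those of Gaussian models. The second-order term in Theorem 2 and the gap in Proposition 1 also remain open.

## Supplementary Materials

Below, $C$ and $b$ are positive constants that do not depend on $n$, $\theta$ or $y$. They may depend on $\eta$ unless stated otherwise. Every call to a subroutine uses new donors. By Wald's identity, expected total cost is then bounded by the expected number of calls times a bound on the expected cost per call.

### S1. Proof of Theorem 1

We use the usual change of measure (see Kaufmann et al., 2016). Assume $\mathcal C_n(\theta)<\infty$ and fix $\theta'\in\Theta$. The protocol stops almost surely under both parameters. The log-likelihood ratio of its stopped record is the sum of the donors' log-likelihood ratios, which are bounded. By Wald's identity its mean is $\sum_s\mathsf E_\theta N_s\,D_s(\theta,\theta')$.

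The output is a randomized function of the record, so the data processing inequality gives

$$
\sum_s\mathsf E_\theta N_s\,D_s(\theta,\theta')\ge nD_Q(\theta,\theta').\tag{4}
$$

Hence $(\mathsf E_\theta N_s/n)_s$ is feasible in (1). ∎

### S2. Proof of Lemma 1

Each divergence is smooth, and it vanishes on the diagonal together with its $\theta'$-gradient. Taylor's formula writes it as $(\theta'-\theta)^\top G(\theta,\theta')(\theta'-\theta)$. The matrix $G$ is continuous, and $G(\theta,\theta)$ is half the Fisher information. By A2 and compactness, there is $b_0>0$ such that

$$
\sum_sD_s(\theta,\theta')\ge b_0|\theta-\theta'|^2,\qquad D_Q(\theta,\theta')\le C|\theta-\theta'|^2\qquad\text{on }\Theta^+\times\Theta^+.\tag{5}
$$

Thus (1) is feasible and its solutions are uniformly bounded. From here on, A2 is used only through (5).

Let $F=\sum_sc^0_sD_s-D_Q$, with Taylor matrix $G$. Since $F(\theta_0,\cdot)\ge0$ on $\Theta$ and $\theta_0$ is interior, $G(\theta_0,\theta_0)\succeq0$. By uniform continuity, there is $\rho_1<\rho_0$, free of $\theta_0$, such that $G\succeq-(\eta b_0/2)\mathrm{Id}$ when both arguments are within $\rho_1$ of $\theta_0$.

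Suppose instead that $|\theta'-\theta_0|>\rho_1$, and take $\rho\le\rho_1/2$. Then $|\theta-\theta'|\ge\rho_1/2$, while Lipschitz continuity gives $F(\theta,\theta')\ge-C\rho$.

For small $\rho$, both cases yield $F(\theta,\theta')\ge-(\eta b_0/2)|\theta-\theta'|^2$. Adding $\eta\sum_sD_s$ proves the first claim. The second follows from the bound on $G(\theta,\theta)$ and from $\sum_sI_s\succeq2b_0\mathrm{Id}$. ∎

Applying the lemma in both directions shows that

$$
|\lambda(\theta)-\lambda(\theta_0)|\le\eta\sum_s\kappa_s\quad\text{for }\theta,\theta_0\in\Theta^\circ\text{ with }|\theta-\theta_0|\le\rho.\tag{6}
$$

### S3. Coins from smooth functions

Suppose the donors are categorical. Let $X\in\mathbb R^k$ stack the category indicators of one donor of each type, so that $\mathsf EX=p$ and $|X|^2=S$. For real $h\in C_c^\infty(\mathbb R^k)$, write

$$
h(p)=\int e^{i\omega\cdot p}\,\hat h(\omega)\,d\omega,\qquad \|h\|_j=\int(1+|\omega|)^j|\hat h(\omega)|\,d\omega .
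$$

The next lemma combines Fourier sampling (Barron, 1993) with the Poisson product estimator (Beskos et al., 2006).

**Lemma 4.** *For any positive $B\ge\|h\|_0$, there is an unbiased estimator of $h(p)$ that is bounded by $2B$ and has expected cost at most $C\|h\|_2/B$.*

*Proof.* Draw $\omega$ from the subprobability density $|\hat h|/B$, returning zero with the remaining probability. Put $m=S|\omega|^2$ and $m'=(m^2+m)^{1/2}\le m+1/2$. Draw $N\sim\text{Poisson}(m')$ and form

$$
\xi=e^{m'-m}\prod_{j=1}^N\frac{m+i\,\omega\cdot X_j}{m'} .
$$

Each factor in the product has modulus at most one, so $|\xi|\le e^{1/2}$. The Poisson generating function gives $\mathsf E(\xi\mid\omega)=e^{i\omega\cdot p}$. Return $B\operatorname{Re}\{\xi\,\hat h(\omega)/|\hat h(\omega)|\}$. Averaging $m'$ over $\omega$ gives the cost. ∎

By (5), $p(\cdot)$ smoothly embeds the interior of $\Theta^+$ in $\mathbb R^k$. It therefore has a smooth left inverse $\vartheta$ on a tubular neighborhood of its image. Given $f$ on $\Theta'$ or $\Theta^+$, multiply $f\circ\vartheta$ by a fixed smooth cutoff that equals one on $p(\Theta)$ and is supported inside the domain of $f\circ\vartheta$.

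We call the result the *extension* $h$ of $f$. It satisfies $h(p(\theta))=f(\theta)$ on $\Theta$, and it inherits the derivative bounds of $f$ up to constants. Integration by parts gives $\|h\|_2\le C\|f\|_{C^{k+3}}$.

**Lemma 5.** *Suppose $f(\theta)\in[\gamma,1-\gamma]$ has an unbiased estimator bounded by $B\ge2$. Then a coin of probability $f(\theta)$ can be generated from $O(B^2/\gamma^2)$ expected calls to the estimator.*

*Proof.* Huber (2016) proves the following. Given $M>1$ and $\zeta\in(0,1)$, one algorithm turns coins of any probability $x\le(1-\zeta)/M$ into a coin of probability $Mx$, using at most $9.5M/\zeta$ expected flips.

From an estimate $\xi$, flip a coin of conditional probability $(1-\xi/B)/2$. Huber's algorithm with $M=2$ and $\zeta=\gamma/B$ gives probability $1-f/B$. Take the complement, and apply the algorithm again with $M=B$ and $\zeta=\gamma$. ∎

**Single draws.** Consider smooth densities $q_\theta(y)$ with respect to a probability measure $\nu$. Suppose they lie between two positive constants and have uniformly bounded $C^{k+3}(\Theta^+)$ norms. Propose $y\sim\nu$ and accept it with probability $q_\theta(y)/(2\sup q)$, using Lemmas 4 and 5. This gives an exact draw. Its expected cost depends on the densities only through the stated bounds.

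Rapidly varying functions need a sharper estimator.

**Lemma 6.** *Let $\ell\ge1$. Suppose $|f|\le\sigma\le1$ and $|\partial^\alpha f|\le C_\alpha\ell^{|\alpha|}$ on $\Theta'$ for all $\alpha$. Then $f(\theta)$, $\theta\in\Theta$, has an unbiased estimator bounded by $C(\sigma^{3/4}+\ell^{-1})$, with expected cost at most $C\ell^{2+\tau}$. The constant $C$ is free of $\sigma$ and $\ell$.*

*Proof.* Let $h$ be the extension of $f$. Let $\chi$ be a smooth compactly supported cutoff equal to one on the unit ball. Let $\hat p$ be the average of $\lceil\ell^{2+\tau}\rceil$ copies of $X$.

The function $\phi(u)=\chi(u)h(\hat p+u/\ell)$ is supported in a fixed ball and is $O(\sigma)$. Each of its derivatives is bounded independently of $\ell$ and $\hat p$. For every $j$, therefore,

$$
|\hat\phi(\omega)|\le C_j\min\{\sigma,(1+|\omega|)^{-4j}\}\le C_j\,\sigma^{3/4}(1+|\omega|)^{-j}.
$$

So $h_1(p)=\chi(\ell(p-\hat p))h(p)$ satisfies $\|h_1\|_0\le C\sigma^{3/4}$ and $\|h_1\|_2\le C\sigma^{3/4}\ell^2$. Given $\hat p$, Lemma 4 estimates $h_1(p)$ with bound $C\sigma^{3/4}$ and cost $C\ell^2$.

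What remains to be estimated is

$$
f_2(\theta)=f(\theta)\,\mathsf E_\theta\big\{1-\chi(\ell(p(\theta)-\hat p))\big\}.
$$

The expectation is a finite sum over the values of $\hat p$, and we differentiate it term by term. Only terms with $|\hat p-p(\theta)|\ge1/\ell$ contribute. Each is bounded by a power of $\ell$ times the probability of that value.

By Hoeffding's inequality these probabilities total at most $C\exp(-b\ell^\tau)$. Hence $\|f_2\|_{C^{k+3}}\le C/\ell$, and Lemma 4 estimates $f_2$ with bound $C/\ell$ and bounded cost. Add the two estimators. ∎

### S4. Proof of Lemma 2

Fix the index $i$ chosen in Step 1. Let $M_\theta(x)$ be the law of the main-batch frequencies. Let $K(y\mid x)$ be the probability of drawing $y$ in Step 3, set to zero if a check fails. We compare $\sum_xM_\theta(x)K(y\mid x)$ with $\Pi_\theta(y)$. Put

$$
u=\sqrt n\,(x-p(\theta)),\qquad v=\sqrt n\,(y-q(\theta)).
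$$

*Far terms: $|u|>n^{2\tau}$.* Suppose $K(y\mid x)>0$. The second check in Step 3 forces $\Delta=|\hat\theta-\theta|\ge bn^{-1/2+2\tau}$. The standard bounds for multinomial probabilities are

$$
M_\theta(x)\le\exp\Big\{-n\sum_sc_sD(x_s\|p_s(\theta))\Big\},\qquad \Pi_\theta(y)\ge n^{-C}\exp\{-nD(y\|q(\theta))\}.
$$

On compact subsets of an open simplex,

$$
|D(w_1\|w)-D(w_2\|w)|\le C|w_1-w_2|\,(|w_1-w_2|+|w_2-w|).
$$

Replacing $x$ by $p(\hat\theta)$ and $y$ by $q(\hat\theta)$ thus changes the exponents by at most $Cn^{1/2+\tau}\Delta=o(n\Delta^2)$. Lemma 1, applied to the pair $(\hat\theta,\theta)$, now gives

$$
M_\theta(x)/\Pi_\theta(y)\le n^C\exp(-bn\Delta^2).
$$

There are polynomially many $x$, so

$$
\sum_{|u|>n^{2\tau}}M_\theta(x)K(y\mid x)\le\exp(-bn^{4\tau})\,\Pi_\theta(y).\tag{7}
$$

This is the step that uses the nonlocal constraints in (1).

*Near terms: $|u|\le n^{2\tau}$.* The definition of $\hat\theta$, Pinsker's inequality and (5) give

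$$
|x-p(\hat\theta)|+|\hat\theta-\theta|\le C|x-p(\theta)|.\tag{8}
$$

In particular, $\hat\theta$ is interior to $\Theta^+$ and solves the score equation. Let $\Omega$ be the limiting covariance of $u$. Its blocks are the multinomial covariances of $p_s(\theta)$ divided by $c_s$. Expanding the score equation gives

$$
\sqrt n\,\{q(\hat\theta)-q(\theta)\}=Tu+O(n^{-1/2+4\tau})
$$

for a matrix $T$ with $T\Omega T^\top=\dot qI_c^{-1}\dot q^\top$. Hence $V+T\Omega T^\top=\Sigma$, with all matrices evaluated at $\theta$.

If $K(y\mid x)>0$, then $|v|\le Cn^{2\tau}$. Write $\simeq$ for equality up to a factor $1+O(n^{-1/2+6\tau})$, and $\varphi_\Omega$ for the centered normal density with covariance $\Omega$. Let $e_u$ and $e_v$ be the cell volumes of the lattices on which $u$ and $v$ lie. Stirling's formula and the definition of $K$ give

$$
M_\theta(x)\simeq e_u\varphi_\Omega(u),\qquad K(y\mid x)\simeq e_v\varphi_V(v-Tu),\qquad \Pi_\theta(y)\simeq e_v\varphi_\Sigma(v).
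$$

In this range, the logarithms of the normal densities vary by $O(n^{-1/2+2\tau})$ across a lattice cell. Sums may therefore be replaced by integrals at the same accuracy, which also justifies the normalization used for $K$. Since

$$
\int\varphi_\Omega(u)\varphi_V(v-Tu)\,du=\varphi_\Sigma(v),\tag{9}
$$

the near terms total at most $\{1+o(\varepsilon)\}\Pi_\theta(y)$. Add (7), multiply by $1-2\varepsilon$, and average over $i$. This proves part 1.

*Part 2.* Apply (8) to the pilot sample. By Hoeffding's inequality, Step 1 selects $\theta_i$ within $\rho/2$ of $\theta$ with probability at least $1-Ce^{-b\sqrt n}$.

Fix such an $i$ and let $|v|\le n^{\tau/4}$. By (8), every $x$ with $|u|\le n^{\tau/2}$ passes both checks and has $K(y\mid x)>0$. In the normal model (9), the conditional law of $u$ given $v$ has mean $O(|v|)$ and bounded covariance. These $x$ therefore account for all but a fraction $e^{-bn^\tau}$ of the integral. Hence $R_\theta(y)\ge(1-2\varepsilon)\{1-o(\varepsilon)\}\Pi_\theta(y)$.

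*Part 3.* The kernel $K$ does not depend on $\theta$. For near terms, the first derivatives of $\log M_\theta(x)$ are $O(\ell)$ and the higher ones are $O(n)=O(\ell^2)$. Thus $|\partial^\alpha M_\theta(x)|\le C_\alpha\ell^{|\alpha|}M_\theta(x)$. For far terms the factor is $C_\alpha n^{|\alpha|}$, which (7) absorbs. The probability of selecting $i$ involves $O(\sqrt n)$ donors, so its derivatives are at most $C_\alpha n^{|\alpha|/2}$. Leibniz's rule completes the proof. ∎

### S5. Proof of Lemma 3

By Lemma 2, the numerator of $f_y$ is at least $\varepsilon\Pi_\theta(y)/2$, and $f_y\le3\varepsilon$ when $|v|\le n^{\tau/4}$. For larger $|v|$ we have $\Pi_\theta(y)\le\exp(-bn^{\tau/2})$, so $f_y\le\Pi_\theta(y)/\beta\le\varepsilon$.

*Part 1.* Use $n$ single draws from Section S3.

*Part 2.* If $|v|\le n^{2\tau}$, then $|\partial^\alpha\Pi_\theta(y)|\le C_\alpha\ell^{|\alpha|}\Pi_\theta(y)$, as for $M_\theta$ above. Otherwise $|\partial^\alpha\Pi_\theta(y)|\le C_\alpha n^{|\alpha|}\exp(-bn^{4\tau})\le C'_\alpha\beta$.

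Together with Lemma 2, this bounds the derivatives of both the numerator and the denominator of $f_y$ by $C_\alpha\ell^{|\alpha|}\{\Pi_\theta(y)+\beta\}$. Hence $|\partial^\alpha f_y|\le C_\alpha\ell^{|\alpha|}$.

Lemma 6 now estimates $f_y$ with bound $C\varepsilon^{3/4}$ and cost $C\ell^{2+\tau}\le Cn^{1.05}$. The required probability lies in $[1/8,7/8]$ and has an unbiased estimator bounded by $C\varepsilon^{-1/4}$. Lemma 5 uses $O(\varepsilon^{-1/2})$ calls to it.

*Part 3.* We have $1\le-\log f_y\le Cn$. The derivatives of the numerator and denominator of $f_y$ are at most $C_\alpha n^{|\alpha|}/\varepsilon$ times their values. Hence $|\partial^\alpha\log f_y|\le C_\alpha n^{2|\alpha|}$ for $|\alpha|\ge1$.

For a large constant $C_1$, the function $-\log f_y/(C_1n)$ takes values in $[1/(C_1n),1/2]$. Lemma 6, with $n^2$ in place of $\ell$, and Lemma 5 give a coin of this probability at polynomial cost. Flip a Poisson$(C_1n)$ number of such coins. All of them fail with probability exactly $f_y(\theta)$. ∎

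### S6. Proof of Theorem 2 and Corollary 1

*Finite sample spaces.* The protocol of Section 4 is exact. Step 1 costs $O(\sqrt n)$, and Step 4 costs $o(n)$ by (3). The allocations are bounded, and $|\theta_i-\theta|\le\rho$ except on an event of probability $Ce^{-b\sqrt n}$. By (6), uniformly on $\Theta^\circ$,

$$
\mathcal C_n(\theta)/n\le\lambda(\theta)+2\eta\sum_s\kappa_s+o(1).\tag{10}
$$

*Discretization.* For each of the $S+1$ families, regard the density at a sample point as a function of $\theta$. By A1 and the Arzelà–Ascoli theorem, these functions form a precompact subset of $C^j(\Theta^+)$ for every $j$.

Given $j\ge2$ and $\zeta>0$, partition each sample space into finitely many measurable cells of $C^j$-diameter at most $\zeta$, and discard null cells. Replace each density by its cell average, marked with a bar. The averaged experiment is equivalent to observing the cell, and its density differs from the original by at most $\zeta$ in $C^j$.

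The difference $D_s-\bar D_s$ vanishes to first order on the diagonal, and its second $\theta'$-derivatives are $O(\zeta)$. Thus

$$
|D_s-\bar D_s|\le C\zeta|\theta-\theta'|^2 .
$$

Also $\bar D_Q\le D_Q$ by data processing. For small $\zeta$, (5) therefore persists. Moreover, adding $\eta$ to each coordinate of a solution of (1) makes it feasible for the discretized problem. Hence $\bar\lambda\le\lambda+\eta\sum_s\kappa_s$ on $\Theta$.

*Restoring the target.* Fix one discretization of the donors that satisfies (5) and does not depend on $\eta$. Let it have $k_0$ categories in total, and take $j=k_0+3$ above. Write the target density as

$$
q_\theta=(1-\eta)\bar q_\theta+\eta\,q^*_\theta,\qquad q^*_\theta=\bar q_\theta+(q_\theta-\bar q_\theta)/\eta .
$$

Take $\zeta\le\eta\inf q/2$. Then $q^*_\theta$ is a probability density whose positive lower bound and $C^j$ bound do not depend on $\eta$. By Section S3, with the fixed discretization, a draw from $q^*_\theta$ has expected cost at most some $C_*$ free of $\eta$.

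Use the finite-space protocol to generate $n$ cell labels. Within each cell, sample from the dominating measure. This gives $n$ independent draws from $\bar q_\theta$. Independently replace each one, with probability $\eta$, by a new draw from $q^*_\theta$. The output has law $Q_\theta^{\otimes n}$, and by (10),

$$
\mathcal C_n(\theta)/n\le\lambda(\theta)+\eta\Big(3\sum_s\kappa_s+C_*\Big)+o(1)
$$

uniformly on $\Theta^\circ$. Let $\eta$ decrease to zero sufficiently slowly with $n$, and use single draws for the finitely many initial values of $n$. Together with Theorem 1, this proves Theorem 2.

Corollary 1 is the case $S=1$. Continuity extends its inequality from $\theta\in\Theta^\circ$ to $\theta\in\Theta$. ∎

### S7. Proof of Corollary 2

*Upper bound.* The entropy bound is recorded by Nacu and Peres (2005). For the other bound, fix $p'\in J$ with $f(p')\ne f(p)$, and let $d_{\rm in}$ and $d_{\rm out}$ be the input and output divergences. Let $E$ be the event that all of the following hold:

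- $K_t\ge m$;
- the first $t$ inputs have log-likelihood ratio at most $t(d_{\rm in}+\eta)$;
- the first $m$ outputs have log-likelihood ratio at least $m(d_{\rm out}-\eta)$.

This event is determined by the first $t$ inputs. Changing measure on the inputs and then on the outputs gives

$$
\mathsf P_p(E)\le e^{t(d_{\rm in}+\eta)}\,\mathsf P_{p'}(E)\le e^{t(d_{\rm in}+\eta)-m(d_{\rm out}-\eta)}.
$$

By the law of large numbers, $\mathsf P_p(K_t\ge m)\to0$ when $m/t$ tends to a limit above $d_{\rm in}/d_{\rm out}$.

The input log-likelihood ratio is always at most $Ct$. The same argument with Hoeffding's inequality therefore gives $\mathsf P_p(K_t\ge m)\le2e^{-bm}$ for $m\ge C't$. So $K_t/t$ is uniformly integrable, and $\limsup\mathsf E_pK_t/t\le d_{\rm in}/d_{\rm out}$. Optimize over $p'$.

*Attainment.* Run the protocol of Section 4 repeatedly, with a fixed large block size $n$. We count the fair bits that a block consumes and the fair bits that it can supply. Entropies are measured in bits.

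Let $N$ be the number of inputs in a block. Given the input sequence, partition $[0,1]$ into intervals whose lengths are the conditional probabilities of $(N,y)$, ordered by $N$. The intervals with $N\le t$ are determined by the first $t$ inputs. We may therefore run the block by reading the binary digits of one uniform variable as needed, as in Han and Hoshi (1997).

More than $j$ digits are read only if that variable is within $2^{-j}$ of an endpoint of its interval. An interval of length $w$ thus contributes at most $w\{\log_2(1/w)+4\}$ to the expected number read. Since $\mathsf EN=O(n)$, the entropy of $(N,y)$ is $O(\log n)$, and so is this expected number. Ordering the output takes at most $nH(f(p))+2$ further expected bits (Knuth and Yao, 1976).

The protocol uses the main batch only through its count. The extractor of Elias (1972) turns the ordering of that batch into a bit string that is uniform given its length and the count. The mean length is $H(p)\,\mathsf EN-o(n)$.

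Store these bits for later blocks. Whenever the store is empty, refill it by applying the same extractor to $n$ new inputs. Condition on all string lengths and on the inputs of all blocks, with each main batch reduced to its count. The stored bits are then independent and fair. Each is read at most once, so the output remains exact.

Demand and supply are i.i.d. across blocks. By the strong law, the long-run number of refill bits per block is the positive part of their mean difference. The long-run number of inputs per block is consequently at most

$$
\max\{\mathsf EN,\ nH(f(p))/H(p)\}+o(n),
$$

uniformly in $p$. The ratio $K_t/t$ is bounded, so its mean converges to its almost sure limit. Now apply (10), with $\eta$ small and $n$ large. ∎

### S8. Proofs for Section 5

*Corollary 3.* Let $c_o$ and $c_a$ be the observational and experimental allocations. Put $D_a=D(r(\cdot\mid a)\|r'(\cdot\mid a))$. By the chain rule, the constraint in (1) is

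$$
c_oD(g\|g')+\sum_a\{c_og(a)+c_a\}D_a\ \ge\ D(g_\delta\|g'_\delta)+\sum_ag_\delta(a)D_a .
$$

Varying one factor at a time shows that this holds throughout the model exactly when $c_o\ge\lambda_A$ and $c_og(a)+c_a\ge g_\delta(a)$ for all $a$. For a given $c_o$, the least total cost is $\sum_a\max\{g_\delta(a),c_og(a)\}$. This is nondecreasing in $c_o$, which proves the formula.

For a binary exposure, let $u$ and $u'$ be the logits of the two propensity scores, and let $\psi(s)=\log(1+e^s)$. Then $D(g\|g')$ is the integral of $|s-u'|\psi''(s)$ over the interval between $u$ and $u'$. The ratio defining $\lambda_A$ is the corresponding weighted average of $\psi''(s+\delta)/\psi''(s)$, a decreasing function of $s$.

The average is therefore larger for $u'<u$ than for $u'>u$. As $u'<u$ decreases, the normalized weights decrease in likelihood ratio order, so the average increases. ∎

*Proposition 1.* An accepted donor has law $Q^1$ and requires $\Lambda$ expected recruits. This gives exactness and the cost $1+\Lambda+(\Lambda+1)$ per triple of assignments.

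For the lower bound, choose an interval on which $g_\delta/g\ge\Lambda-\eta$. Choose a bounded $h$ supported there, not almost everywhere zero, with $\int hg=\int htg=0$. Put $g'=g(1+sh)$ for small $s$, and leave $r(z\mid a)$ unchanged.

Then $g'_\delta=g_\delta(1+sh)$. Experimental donors have divergence zero, and observational donors have divergence $D(g\|g')$. The three-arm target has divergence at least $D(g\|g')+2D(g_\delta\|g'_\delta)$. As $s\to0$,

$$
\frac{D(g_\delta\|g'_\delta)}{D(g\|g')}\longrightarrow\frac{\int h^2g_\delta}{\int h^2g}\ge\Lambda-\eta .
$$

The proof of (4) uses only boundedness of the log-likelihood ratios, so it applies to this pair of laws. Let $\eta\to0$. ∎
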